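# Exact Softmax Sampling for Implicit Attention via Stable Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear attention with $m$ features can sample one of $L$ image patches in time $O(m\log L)$. With existing feature maps, the sample follows the softmax distribution only in the limit $m\to\infty$. We ask whether the bias can be exactly zero at a finite $m$ independent of $L$, and show that it can. Each key receives its own heavy-tailed noise, chosen so that the *normalized* attention weights have the softmax weights as their expectation. Infinite means are unavoidable: no finite feature map is unbiased both for the softmax kernel and for softmax attention. For the kernel $\exp(\beta q^\top k)$ on the unit ball of $\mathbb R^d$, the least possible number of features satisfies $\log m=\Theta(\log d+d\log(1+\beta/d))$. It is $\Theta(d)$ for small $\beta$ and $(\Theta(\beta/d))^{d/2}$ for $\beta\ge d$. Up to powers of $d$, zero bias costs only polynomially more features than bias $1/4$.

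## 1 Introduction

An attention bottleneck lets an agent act on a few selected patches of its visual input. Implicit Attention for Pixels (IAP) [1] makes this selection cheap by replacing the attention kernel with a dot product of feature vectors.

One version of IAP selects patches by softmax sampling. It stores the transformed keys in a binary tree, which is rebuilt only occasionally, and answers each query by a random walk from the root to a leaf. Theorem 4.3 of [1] shows that a walk takes time $O(m\log L)$ and that its bias vanishes as $m\to\infty$. This suggests a question: **is the limit necessary, or can some finite feature map make the same tree exact?**

There are two reasons to expect that it is necessary. The softmax kernel has infinite rank, and the tree divides by a random normalizer, which introduces bias even when the kernel estimate has none.

Nevertheless, finitely many features suffice. The simplest instance concerns polynomials in one variable. For every $\beta>0$ we construct a random polynomial $P$, of degree at most $2\lceil2\beta\rceil$, whose independent copies satisfy

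$$
\mathbb E\left[\frac{P_1(t_1)}{P_1(t_1)+\dots+P_L(t_L)}\right]
=\frac{e^{\beta t_1}}{e^{\beta t_1}+\dots+e^{\beta t_L}}
\tag{1}
$$

for **every** $L$ and all $t_1,\dots,t_L\in[-1,1]$. For $\beta\le 1/2$, quadratics suffice. Substituting $t_i=q^\top k_i$ gives a linear attention mechanism with no bias. We call the general method *Stable Implicit Attention* (SIA).

Our contributions are of two kinds.

**Algorithmic.** SIA gives exact softmax samples from the unchanged tree, including ensembles of patches drawn without replacement. It also gives an unbiased estimate of the attention output from a fixed-size state, with half the variance of one exact sample. With positive features, all but $m$ patches can be discarded before the query arrives. To our knowledge, these are the first finite feature maps that are unbiased for normalized softmax attention.

**Theoretical.** We characterize all unbiased feature maps and show that their scores must have infinite mean. We determine the logarithm of the optimal number of features up to absolute constants, in every dimension $d\ge2$ and at every temperature.

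## 2 Related Work

Tree sampling from a kernel is due to Blanc and Rendle [3]. It was combined with trigonometric features [19] in [4], and with the positive features of Performers [2] in [1]. All these samplers approximate softmax. Zheng, Wang and Kong [5] are closest to our question. They trace the bias of random feature attention to self-normalization, and give an unbiased estimator of quadratic cost and a consistent estimator of linear cost. Otsuka et al. [6] determine the minimax error of features that are unbiased for the kernel, leaving normalized attention open.

Recent work bounds the size needed to approximate attention to error $\epsilon$, for coresets [8], streaming algorithms [9] and low-rank matrices [7]. The bounds that are independent of $L$ diverge as $\epsilon\to0$. Sui, Zhang and Tang [7] show that the worst-case approximate rank has order $\beta^{d/2}$ at fixed $d$ and $\epsilon$. We attain that order with zero bias, using features that do not depend on the data set.

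Exact samples can be obtained by other means, such as Gumbel perturbation followed by inner-product search [10], or rejection sampling (see [11]). These methods retain the keys and inspect a variable number of them. Randomized truncation [12] removes bias at a random, unbounded cost. None of them gives a feature map of fixed dimension.

Our probabilistic tools are classical: series representations of stable vectors [13] and normalized stable weights [14]. Stable noise entered sketching with Indyk [15]. Pettie and Wang [16] combine it with exponential clocks to sample in proportion to a power of a frequency, and Lemma 4.2 is a vector form of that computation. Theorem 4.5 adapts Yellott's idea of replicating alternatives [17]; a related moment argument for mixed logit models appears in [18]. What is new here is that the softmax kernel has the finite-dimensional representations these tools require, together with the bounds on their dimension.

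## 3 Stable Implicit Attention

### 3.1 Softmax Sampling with Feature Maps

Let $B$ be the closed unit ball of $\mathbb R^d$, with $d\ge2$, and let $\mathrm K(q,k)=\exp(\beta q^\top k)$, with $\beta>0$. Bounds on the norms of queries and keys are absorbed into $\beta$. The normalized query/key kernel of [1] has $\beta=\sqrt d$. In the sampler of [1], $q$ is the rescaled sum of the patch queries. Given $q,k_1,\dots,k_L\in B$, write

$$
w_i=\mathrm K(q,k_i),\qquad W=\sum_i w_i,\qquad p_i=w_i/W.
$$

An *$m$-feature sampler* consists of maps $\phi(q;\omega)$ and $\psi(k;\omega,\xi)$ into $\mathbb R^m$, measurable in the random seeds $\omega$ and $\xi$. For each $q,k\in B$, the *score* $X(q,k)=\phi(q;\omega)^\top\psi(k;\omega,\xi)$ must be positive almost surely.

The seed $\omega$ is shared, like the Gaussian projections of [1]. Patch $i$ also has a private seed $\xi_i$. The private seeds are i.i.d. and independent of $\omega$. Put

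$$
\psi_i=\psi(k_i;\omega,\xi_i),\qquad X_i=\phi(q;\omega)^\top\psi_i,\qquad \widehat p_i=\frac{X_i}{\sum_jX_j}.
$$

Each node of the tree stores the sum of the $\psi_i$ below it. The walk chooses a child in proportion to the dot product of its sum with $\phi(q;\omega)$, so it reaches leaf $i$ with probability $\widehat p_i$. For value vectors $v_i$, the linear attention output $\widehat o=\sum_i\widehat p_iv_i$ is computed from $\sum_i\psi_i$ and $\sum_i\psi_iv_i^\top$.

We call the sampler *positive* if all coordinates of $\phi$ and $\psi$ are nonnegative. The tree does not require this.

### 3.2 Sampling via Stable Features - Preliminaries

A *root representation of size $m$* of a kernel $F$ on $B\times B$ is an identity

$$
F(q,k)=\int\sqrt{\phi(q)^\top u}\;\mu_k(du).
\tag{2}
$$

Here $\phi:B\to\mathbb R^m$, each $\mu_k$ is a finite nonnegative measure of bounded support in $\mathbb R^m$, and $\phi(q)^\top u\ge0$ on that support for all $q$. The representation is *positive* if $\phi$ and all the supports lie in the nonnegative orthant. Because of the square root, $F$ can have infinite rank.

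Given a root representation of $\mathrm K$, SIA uses $\phi$ as its query map. For each patch it draws an independent Poisson process $\Pi_i$ on $(0,\infty)\times\mathbb R^m$, with intensity $d\tau\,\mu_{k_i}(du)$, and sets

$$
\psi_i=\frac1\pi\sum_{(\tau,u)\in\Pi_i}\frac{u}{\tau^2}.
\tag{3}
$$

This is a $\frac12$-stable random vector. No shared seed is used.

### 3.3 Sampling via Stable Features - Representing Softmax

Write $t=q^\top k$. Suppose that $G_\zeta(q,k)=\chi(q)^\top g_k(\zeta)$, where $\chi:B\to\mathbb R^r$ and each $g_k$ is continuously differentiable on $[-1,1]$. Suppose also that

$$
G_t=\mathrm K(q,k),\qquad (t-\zeta)\,\partial_\zeta G_\zeta\ge0,\qquad G_{\pm1}\ge0.
\tag{4}
$$

Thus $G_\zeta$ rises to the value $\mathrm K(q,k)$ at $\zeta=t$ and then falls. Its total variation is $2\mathrm K-G_{-1}-G_1$, so

$$
\mathrm K(q,k)=\frac12\int|h_\zeta|\,\nu(d\zeta),\qquad
h_\zeta=\begin{cases}\partial_\zeta G_\zeta,&|\zeta|<1,\\ G_\zeta,&\zeta=\pm1,\end{cases}
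\tag{5}
$$

where $\nu$ is Lebesgue measure on $(-1,1)$ plus unit atoms at $\pm1$.

As a function of $q$, $h_\zeta^2/4$ lies in the span of the products $\chi_a\chi_b$. Let $\phi$ list a basis of this span. Let $\mu_k$ be the image of $\nu$ under the map sending $\zeta$ to the coefficient vector of $h_\zeta^2/4$. Then (5) is a root representation of size at most $r^2$.

We use three variants.

**SIA-poly** takes $n=\lceil2\beta\rceil$ and

$$
G_\zeta=e^{\beta\zeta}\Big(1+\frac{\beta(t-\zeta)}n\Big)^n.
\tag{6}
$$

**SIA-trig** builds $G_\zeta$ from trigonometric features. As noted in [1], these cannot be put in the tree directly, since their scores may be negative. They can be used in (4), which demands equality only at $\zeta=t$ and tolerates error elsewhere.

**SIA-pos** obtains positive representations by a separate argument, which averages over random phases (Lemma A.1).

**Strengths and weaknesses of the variants.** SIA-poly is explicit. SIA-trig needs only polynomially many features in $d$ when $\beta=O(\log d)$. SIA-pos gives our best bounds for small and for large $\beta$.

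In all three, exactness refers to the law averaged over the seeds, as with Gumbel perturbations. Queries must be independent of the seeds, and answers drawn from one database are dependent. We count features and assume real arithmetic. Appendix A.2 bounds the effect of truncating the series (3).

## 4 The Theory of Stable Implicit Attention

All proofs are in the Appendix. We first define exactness and record what a root representation provides.

**Definition 4.1.** A sampler is *unbiased* if $\mathbb E\widehat p_i=p_i$ for all $L$, all $i$ and all $q,k_1,\dots,k_L\in B$, with repeated keys allowed. Let $m^*(d,\beta)$ be the least number of features of an unbiased sampler, and $m_+^*(d,\beta)$ that of a positive unbiased sampler.

**Lemma 4.2.** *For any root representation of $\mathrm K$, the sampler (3) is unbiased. Moreover:*

1. *Drawing $l\le L$ patches successively without replacement with weights $X_i$ gives the same ordered law as doing so with weights $w_i$.*
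2. *$\operatorname{Cov}(\widehat p)=\frac12(\operatorname{diag}(p)-pp^\top)$. Hence, for $o=\sum_ip_iv_i$, we have $\mathbb E\widehat o=o$ and $\mathbb E|\widehat o-o|^2=\frac12\sum_ip_i|v_i-o|^2$.*
3. *If the representation is positive, a one-pass summary of $m$ patches and $m$ numbers yields a sample with law $p$ for any later query.*

The next two theorems supply representations. The first concerns SIA-poly.

**Theorem 4.3.** *For every $\beta>0$ there is a random polynomial of degree at most $2\lceil2\beta\rceil$, almost surely positive at each $t\in[-1,1]$, that satisfies (1). For $\beta\ge2$, this is impossible with a degree bound below $\beta/7$.*

The second removes the bias from any sufficiently accurate feature map, whatever the signs of its features.

**Theorem 4.4.** *Let $a,b:B\to\mathbb R^r$ be continuous, and suppose that*

$$
\sup_{q,k\in B}\big|a(q)^\top b(k)-\mathrm K(q,k)\big|\le\epsilon_\beta:=\frac{e^{-2\beta}}{16(1+\beta)^3}.
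$$

*Then $\mathrm K$ has a root representation of size at most $(d+1)^4(r+1)^2$.*

Private noise and heavy tails are both forced. For an arbitrary sampler, let $\Lambda_{q,k}(s)=\mathbb E[e^{-sX(q,k)}\mid\omega]$.

**Theorem 4.5.** *An $m$-feature sampler is unbiased if and only if, for every $q,k\in B$, almost surely*

$$
\Lambda_{q,k}(s)=\Lambda_{q,0}(s)^{\mathrm K(q,k)}\quad\text{for all }s\ge0.
\tag{7}
$$

*In that case, for all but at most $m$ queries $q$ and for every key $k$, the conditional mean $\mathbb E[X(q,k)\mid\omega]$ is infinite with positive probability. In particular, a sampler is biased if it ignores its private seeds, or if $\mathbb EX(q,k)=\mathrm K(q,k)$ for all $q,k$.*

We can now state the main result.

**Theorem 4.6 (number of features for exact softmax sampling).** *Uniformly over $d\ge2$ and $\beta>0$,*

$$
\log m^*(d,\beta)=\Theta\big(\log d+d\log(1+\beta/d)\big).
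\tag{8}
$$

*More precisely, there are absolute constants $\beta_0,C>0$ such that:*

1. *If $\beta\le\beta_0$, then $d+1\le m^*\le m_+^*\le6d$.*
2. *If $\beta\le d$, then $m_+^*\le(6d)^{\lceil\beta/\beta_0\rceil}$ and*
$$\max\{d+1,\;e^{\beta-\beta^2/(2d)}\}\le m^*\le Cd^6(1+\beta)^{14}e^{12\beta}.$$
3. *If $\beta\ge d$, then $(\beta/d)^{d/2}\le m^*\le m_+^*\le(C\beta/d)^{d/2}$.*

*Furthermore, if some $m$-feature sampler has $\mathbb E\widehat p$ within total variation distance $1/4$ of $p$ on all inputs, then $m^*\le(dm)^C$.*

The last statement shows that the growth in $\beta$ is already present for crude approximations. At the normalization $\beta=\sqrt d$, the answer is $m^*=\exp(\Theta(\sqrt d))$.

## 5 Conclusion

The bias of tree-based softmax sampling, and of normalized linear attention, can be removed with a number of features independent of the number of patches. To do so one must give up unbiased estimation of the kernel.

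Two gaps remain. For $\log d\ll\beta\ll d$, we place $\beta^{-1}\log m^*$ only between $1-o(1)$ and $12+o(1)$. We also do not know whether positive features attain (8) in the range $1\ll\beta\ll d$. Our results are theoretical, and we have not tested SIA in a trained policy.

## References

[1] K. Choromanski, D. Jain, W. Yu, et al. Unlocking pixels for reinforcement learning via implicit attention. arXiv:2102.04353, 2021.

[2] K. Choromanski et al. Rethinking attention with Performers. ICLR, 2021.

[3] G. Blanc, S. Rendle. Adaptive sampled softmax with kernel based sampling. ICML, 2018.

[4] A. S. Rawat, J. Chen, F. Yu, A. T. Suresh, S. Kumar. Sampled softmax with random Fourier features. NeurIPS, 2019.

[5] L. Zheng, C. Wang, L. Kong. Linear complexity randomized self-attention mechanism. ICML, 2022.

[6] H. Otsuka et al. Can we linearize Transformers without training? An analysis of random feature approximation for attention maps. arXiv:2612.18631, 2026.

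[7] Y. Sui, J. Zhang, Y. Tang. Intrinsic interaction geometry controls the low-rank complexity of softmax attention. arXiv:2608.28150, 2026.

[8] E. Liberty, A. Andoni, E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.

[9] J. Y. Chen et al. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.

[10] S. Mussmann, S. Ermon. Learning and inference via maximum inner product search. ICML, 2016.

[11] J. Zhang. The round complexity of exact sampling with interval weights. arXiv:2612.22215, 2026.

[12] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63, 2015.

[13] G. Samorodnitsky, M. Taqqu. *Stable Non-Gaussian Random Processes.* Chapman & Hall, 1994.

[14] J. F. C. Kingman. Random discrete distributions. *J. R. Stat. Soc. B* 37, 1975.

[15] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM* 53, 2006.

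[16] S. Pettie, D. Wang. A unified construction of streaming sketches via the Lévy–Khintchine representation theorem. arXiv:2410.17426.

[17] J. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *J. Math. Psych.* 15, 1977.

[18] A separability foundation for random coefficients logit. arXiv:2312.04827.

[19] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.

[20] G. Last, M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.

[21] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69, 1995.

[22] M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[23] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41, 1977.

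[24] Yu. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory* 56, 2010.

## A APPENDIX: Exact Softmax Sampling for Implicit Attention via Stable Features

### A.1 Proofs

Throughout, $Z,Z_1,Z_2,\dots$ are independent unit exponentials, independent of all seeds. The *clock* of patch $i$ is $T_i=Z_i/X_i$. Given the scores, listing the clocks in increasing order is successive sampling without replacement with weights $X_i$. In particular,

$$
\mathbb E\widehat p_i=\mathbb P[T_i\text{ is the smallest clock}].
$$

Given only $\omega$, the clocks are independent and $\mathbb P[T_i>s\mid\omega]=\Lambda_{q,k_i}(s)$.

#### A.1.1 Proof of Lemma 4.2

The times in $\Pi_i$ grow linearly and the vectors $u$ are bounded, so (3) converges absolutely almost surely. We use the Laplace functional of a Poisson process [20] and the integral $\int_0^\infty(1-e^{-c/\tau^2})\,d\tau=\sqrt{\pi c}$. Together with (2), they give

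$$
\mathbb Ee^{-sX_i}
=\exp\Big(-\iint\big(1-e^{-s\phi(q)^\top u/(\pi\tau^2)}\big)\,d\tau\,\mu_{k_i}(du)\Big)
=e^{-w_i\sqrt s}.
\tag{9}
$$

Letting $s\to\infty$ shows that $X_i>0$ almost surely. By (9), the variables $\sqrt{T_i}$ are independent exponentials with rates $w_i$. They are in the same order as the $T_i$. This proves unbiasedness and part 1.

Differentiating (9) gives $\mathbb E[X_ie^{-sX_i}]=\frac{w_i}{2\sqrt s}e^{-w_i\sqrt s}$. Since $x^{-2}=\int_0^\infty se^{-sx}ds$, for $i\ne j$ we get

$$
\mathbb E[\widehat p_i\widehat p_j]=\frac{w_iw_j}4\int_0^\infty e^{-W\sqrt s}\,ds=\frac{p_ip_j}2.
$$

As $\sum_j\widehat p_j=1$, it follows that $\mathbb E\widehat p_i^2=(p_i+p_i^2)/2$. This proves part 2.

For part 3, keep for each coordinate $c\le m$ the running sum $S_c=\sum_i\psi_{i,c}$ and one patch $I_c$. When patch $i$ arrives with $\psi_{i,c}>0$, update $S_c$ and then replace $I_c$ by $i$ with probability $\psi_{i,c}/S_c$. By induction, given the features, $I_c=i$ with probability $\psi_{i,c}/S_c$ whenever $S_c>0$.

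On a query, choose $c$ in proportion to $\phi_c(q)S_c$ and return $I_c$. Given the features, this returns $i$ with probability $\sum_c\phi_c(q)\psi_{i,c}/\sum_c\phi_c(q)S_c=\widehat p_i$. ∎

#### A.1.2 Proof of Theorem 4.3

In (6), the base $y=1+\beta(t-\zeta)/n$ is nonnegative because $n\ge2\beta$. Also $G_t=e^{\beta t}$ and

$$
\partial_\zeta G_\zeta=\frac{\beta^2}n\,e^{\beta\zeta}\,y^{n-1}(t-\zeta).
$$

So (4) holds, and each $h_\zeta$ is a polynomial in $t$ of degree at most $n$. For a Poisson process $\Pi$ with intensity $d\tau\,\nu(d\zeta)$, set

$$
P(t)=\frac1{4\pi}\sum_{(\tau,\zeta)\in\Pi}\frac{h_\zeta(t)^2}{\tau^2}.
$$

Then $P(q^\top k)$ is the score of the sampler (3), and Lemma 4.2 gives (1).

Conversely, a solution of degree at most $D$ gives an unbiased sampler with $\binom{d+D}d$ features in every dimension. For $\beta\ge2$ take $d=\lceil\beta\rceil\le3\beta/2$. The lower bound in Theorem 4.6(2), proved independently below, gives

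$$
e^{\beta/2}\le\binom{d+D}d\le(9/8)^d\,9^D.
$$

The second inequality holds because $\binom{d+D}d(8/9)^d(1/9)^D\le1$. Taking logarithms yields $D\ge\beta/7$. ∎

#### A.1.3 Proof of Theorem 4.4

For a continuous kernel $F$, define

$$
H_\zeta[F](q,k)=\beta^2\int_0^1(1-s)\,e^{\beta(1-s)\zeta}F(q,sk)\,ds-\frac18F(q,k).
$$

Put $\widehat{\mathrm K}(q,k)=a(q)^\top b(k)$ and

$$
G_\zeta=e^{\beta\zeta}\big(1+\beta(t-\zeta)\big)+(t-\zeta)^2H_\zeta[\widehat{\mathrm K}].
$$

As a function of $q$, this lies in the span of the monomials of degree at most two, multiplied by $1,a_1,\dots,a_r$. That span has dimension at most $(d+1)^2(r+1)$, and the coefficients are smooth in $\zeta$. By Section 3.3, it remains to check (4).

Taylor's formula for $e^{\beta t}$ about $\zeta$, with integral remainder, shows that

$$
G_\zeta=e^{\beta t}\Big(1-\frac{(t-\zeta)^2}8\Big)+(t-\zeta)^2\Delta_\zeta,
\qquad\Delta_\zeta=H_\zeta[\widehat{\mathrm K}-\mathrm K].
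$$

In particular $G_t=e^{\beta t}$. Both $|\Delta_\zeta|$ and $|\partial_\zeta\Delta_\zeta|$ are at most $\epsilon_\beta(1+\beta)^3e^\beta=e^{-\beta}/16$. Since $|t-\zeta|\le2$, we have $G_\zeta\ge e^{-\beta}(\frac12-\frac14)>0$. Finally,

$$
\partial_\zeta G_\zeta=(t-\zeta)\Big[\frac{e^{\beta t}}4-2\Delta_\zeta+(t-\zeta)\,\partial_\zeta\Delta_\zeta\Big],
$$

and the bracket is at least $e^{-\beta}(\frac14-\frac18-\frac18)=0$. ∎

#### A.1.4 Proof of Theorem 4.5

Scores are positive and finite. Hence, for almost every $\omega$, the function $\Lambda_{q,k}$ decreases continuously from $1$ to $0$ and has a strictly negative derivative on $(0,\infty)$.

**Sufficiency.** If (7) holds then, given $\omega$, the variables $-\log\Lambda_{q,0}(T_i)$ are independent exponentials with rates $w_i$. They are in the same order as the clocks, so the sampler is unbiased.

**Necessity.** Fix $q,k$ and put $w=\mathrm K(q,k)$. Take $n+1$ copies of the key $0$, followed by $n'$ copies of $k$. Unbiasedness for the first patch says that

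$$
\mathbb E\big[\Lambda_{q,0}(T_1)^n\,\Lambda_{q,k}(T_1)^{n'}\big]
=\frac1{1+n+n'w}=\int_0^1y^n(y^w)^{n'}dy
$$

for all integers $n,n'\ge0$. A probability law on $[0,1]^2$ is determined by its moments. Therefore $(\Lambda_{q,0}(T_1),\Lambda_{q,k}(T_1))$ has the law of $(Y,Y^w)$, with $Y$ uniform on $[0,1]$. So (7) holds almost surely at $s=T_1$. Given $\omega$, the clock $T_1$ has a positive density on $(0,\infty)$, and continuity gives (7) for all $s$.

**Infinite means.** Suppose that each of $m+1$ distinct queries $q_0,\dots,q_m$ has a key whose score has almost surely finite conditional mean. Choose a countable dense set $\mathcal K\subset B$ containing these keys and $0$. Fix $\omega$ such that these means are finite, and such that positivity and (7) hold for all the $q_j$ and all $k\in\mathcal K$.

As $s\downarrow0$, the ratio $-\log\Lambda_{q,k}(s)/s$ tends to $\mathbb E[X(q,k)\mid\omega]\in(0,\infty]$. Thus (7) gives constants $c_j\in(0,\infty)$ with

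$$
\mathbb E[X(q_j,k)\mid\omega]=c_j\,e^{\beta q_j^\top k}\qquad(k\in\mathcal K).
$$

There is a nontrivial relation $\sum_j\lambda_j\phi(q_j;\omega)=0$. It implies $\sum_j\lambda_jc_je^{\beta q_j^\top k}=0$ on $\mathcal K$, and hence on $B$. This contradicts the linear independence of distinct exponentials. ∎

#### A.1.5 Proof of Theorem 4.6

**Step 1: the bound $m\ge d+1$.** The map $\phi$ need not be continuous, so we use a packing argument. Haussler's theorem [21] states that, for a probability measure $Q$ and a class of sets of VC dimension at most $m$, any subfamily that is $\epsilon$-separated in the distance $Q(H\triangle H')$ has at most $e(m+1)(2e/\epsilon)^m$ members, for $0<\epsilon\le1$.

The sets $H_v=\{z\in\mathbb R^m:v^\top z<1\}$ have VC dimension at most $m$. Indeed, any $m+1$ points satisfy a nontrivial relation $\sum_i\lambda_iz_i=0$ with $\sum_i\lambda_i\ge0$. The identity $\sum_i\lambda_i(1-v^\top z_i)=\sum_i\lambda_i$ prevents $H_v$ from containing exactly those $z_i$ with $\lambda_i<0$.

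Consider an unbiased sampler. Let $k_0=0$ and let $k_1,\dots,k_d$ be the standard basis. Fix $\omega$ such that positivity and (7) hold for these keys and for a countable dense set of queries. Let $Q_j$ be the law of $\psi(k_j;\omega,\xi)/Z$, let $Q$ be the average of the $Q_j$, and put $\Phi(v)=(Q_j(H_v))_{j=0}^d$. Then

$$
\|\Phi(v)-\Phi(v')\|_\infty\le(d+1)\,Q(H_v\triangle H_{v'}).
$$

So $\epsilon$-separated subsets of the range of $\Phi$ have size $O(\epsilon^{-m})$ as $\epsilon\to0$.

On the other hand, $Q_j(H_{s\phi(q;\omega)})=\Lambda_{q,k_j}(s)$. By (7), the range of $\Phi$ contains

$$
\big(y,\;y^{\exp(\beta q^\top k_1)},\dots,y^{\exp(\beta q^\top k_d)}\big)
$$

for all $y\in(0,1)$ and a dense set of $q\in B$. The closure of these points contains an open subset of $\mathbb R^{d+1}$. The range therefore has $\epsilon$-separated subsets of size $\Omega(\epsilon^{-d-1})$, and $m\ge d+1$.

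**Step 2: lower bounds in $\beta$.** Suppose that a sampler has total variation bias at most $\delta$ on all inputs. Take points $y_1,\dots,y_N\in B$ and a database with $n_j$ copies of $y_j$. Let $M_{ij}$ be the total weight $\widehat p$ that the query $y_i$ assigns to the $j$th group of copies.

The matrix $M$ is row-stochastic and has rank at most $m$. It has at most $m$ nonzero eigenvalues, each of modulus at most one, so $\operatorname{tr}M\le m$. Take expectations, and let the proportions of the $n_j$ tend to those of $e^{-\beta|y_j|^2/2}$. This gives

$$
m\ge\sum_{i=1}^N\Big(\sum_{j=1}^Ne^{-\beta|y_i-y_j|^2/2}\Big)^{-1}-N\delta.
$$

Now draw the $y_i$ independently from a law on $B$, and put $\kappa=\mathbb Ee^{-\beta|y_1-y_2|^2/2}$. By Jensen's inequality,

$$
m\ge\frac N{1+(N-1)\kappa}-N\delta.
$$

For $\delta=0$ let $N\to\infty$, and for $\delta=1/4$ take $N=\lceil1/\kappa\rceil$. We obtain, respectively,

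$$
m\ge1/\kappa\qquad\text{and}\qquad m\ge1/(4\kappa).
\tag{10}
$$

For the uniform law on the sphere, $y_1^\top y_2$ is symmetric and its $2n$th moment is at most $(2n-1)!!/d^n$. Hence $\kappa\le e^{-\beta+\beta^2/(2d)}$. For the uniform law on $B$,

$$
\kappa\le\frac{(2\pi/\beta)^{d/2}}{\operatorname{vol}B}=(2/\beta)^{d/2}\,\Gamma(d/2+1)\le(d/\beta)^{d/2}.
$$

With Step 1, this proves all the lower bounds in parts 1–3.

One of these two laws always satisfies

$$
\log(1/\kappa)\ge\tfrac d4\log(1+\beta/d).
\tag{11}
$$

For $\beta\le d$, the sphere gives at least $\beta/2$. For $\beta\ge d$, the sphere gives at least $d/2$, since $\kappa$ decreases in $\beta$, and the ball gives at least $\frac d2\log(\beta/d)$. The average of these two bounds is $\frac d4\log(e\beta/d)$, which proves (11).

**Step 3: SIA-trig.** Let $g_1,\dots,g_n$ be independent standard Gaussian vectors, and let $\sigma_i$ be independent random signs. The function $\cos x-1$ is $1$-Lipschitz and vanishes at zero. Symmetrization and the contraction inequality [22, Lemma 6.3 and Theorem 4.12] each cost a factor of two, and give

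$$
\mathbb E\sup_{|z|\le2\sqrt\beta}\Big|\frac1n\sum_i\cos(g_i^\top z)-e^{-|z|^2/2}\Big|
\le4\,\mathbb E\sup_{|z|\le2\sqrt\beta}\Big|\frac1n\sum_i\sigma_ig_i^\top z\Big|
\le8\sqrt{\frac{\beta d}n}.
$$

Fix vectors $g_i$ for which the first supremum is at most this bound. The kernel

$$
e^{\beta(|q|^2+|k|^2)/2}\,\frac1n\sum_i\cos\big(\sqrt\beta\,g_i^\top(q-k)\big)
$$

has $2n$ continuous features and is within $8e^\beta\sqrt{\beta d/n}$ of $\mathrm K$. Theorem 4.4 applies with $n=\lceil2^{14}\beta d(1+\beta)^6e^{6\beta}\rceil$. It gives $m^*\le Cd^6(1+\beta)^{14}e^{12\beta}$.

**Step 4: positive representations of power series.** Positive root representations obey three rules:

- A kernel $a(q)b(k)$ with $a,b\ge0$ has size one: take $\phi=a^2$ and mass $b(k)$ at $u=1$.
- Sizes add under sums of kernels, by concatenating features.
- Sizes multiply under products of kernels, by taking tensor products of features and product measures.

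For a real power series $f=\sum_\alpha c_\alpha x^\alpha$ in $D$ variables, define the submultiplicative norm $\|f\|=\sum_\alpha|c_\alpha|\,36^{|\alpha|}$.

**Lemma A.1.** *Let $\theta_1,\dots,\theta_D$ be real functions of $q$, and $\gamma_1,\dots,\gamma_D$ real functions of $k$. Let $f_k$ be power series with $\|f_k-1\|\le1$ for every $k$. Then*

$$
F(q,k)=f_k\big(\cos(\theta_1-\gamma_1),\dots,\cos(\theta_D-\gamma_D)\big)
$$

*has a positive root representation of size $3D$.*

*Proof.* Use the features $1+\cos(\theta_j-2\pi s/3)$, for $j\le D$ and $s=0,1,2$. For each $j$ their average is $1$. For every angle $\eta$,

$$
1+\tfrac12\cos(\theta_j-\eta)=\frac13\sum_{s=0}^2\big(1+\cos(\theta_j-\tfrac{2\pi s}3)\big)\big(1+\cos(\eta-\tfrac{2\pi s}3)\big).
\tag{12}
$$

Fix $k$ and a term $c\,x_{j_1}\cdots x_{j_n}$ of $f_k$ with $n\ge1$; the indices may repeat. Put $\delta_i=\theta_{j_i}-\gamma_{j_i}$ and

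$$
R(\eta)=\Big(1+\frac1{2n}\sum_{i=1}^n\cos\eta_i\Big)^{1/2}.
$$

By (12), $R(\delta-\eta)^2$ is a combination of the features whose coefficients lie in $[0,1]$ and do not depend on $q$.

Let $\eta$ be uniform on $[0,2\pi)^n$. Translation invariance and the evenness of $R$ in each variable give

$$
\mathbb ER(\delta-\eta)=a_n,\qquad
\mathbb E\Big[R(\delta-\eta)\prod_i\cos\eta_i\Big]=b_n\prod_i\cos\delta_i,
$$

where $a_n=\mathbb ER(\eta)$ and $b_n=\mathbb E[R(\eta)\prod_i\cos\eta_i]$. Jensen's inequality gives $a_n\le1$. Integrating by parts once in each variable, with $h(y)=\sqrt y$, we get

$$
b_n=(2n)^{-n}\,\mathbb E\Big[h^{(n)}\big(R(\eta)^2\big)\prod_i\sin^2\eta_i\Big].
$$

On $[\frac12,\frac32]$, the derivative $h^{(n)}$ has constant sign and modulus at least $3^{-n}(2n-3)!!$, where $(-1)!!=1$. Also $(2n-3)!!\ge(n/3)^n$. This holds for $n=1,2$, and in passing from $n\ge2$ to $n+1$ the right side grows by a factor of at most $n+1\le2n-1$. Since $\mathbb E\prod_i\sin^2\eta_i=2^{-n}$, we conclude that $|b_n|\ge36^{-n}$.

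With $\lambda=c/b_n$, we have

$$
\mathbb E\Big[R(\delta-\eta)\Big(|\lambda|+\lambda\prod_i\cos\eta_i\Big)\Big]=|\lambda|a_n+c\prod_i\cos\delta_i.
$$

The weight in parentheses is nonnegative. So the left side is a positive root representation, of mass $|\lambda|\le36^n|c|$.

Sum these measures over all nonconstant terms of $f_k$. They use the same features and have total mass at most one. The sum represents $F-(c_0-\sum|\lambda|a_n)$, where $c_0$ is the constant term of $f_k$. The missing constant $c_0-\sum|\lambda|a_n$ is at least $1-\|f_k-1\|\ge0$. An atom of that mass, placed at a nonnegative coefficient vector of the function $1$, completes the representation. ∎

**Step 5: SIA-pos for small $\beta$.** We use Kashin's theorem [23] in the following form [24]. There are an absolute constant $C_0$ and, for each $d$, vectors $v_1,\dots,v_{2d}$ with $\sum_j(v_j^\top z)^2=|z|^2$ for all $z$, such that every $q\in B$ can be written as

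$$
q=\frac{C_0}{\sqrt{2d}}\sum_{j=1}^{2d}x_j(q)\,v_j,\qquad|x_j(q)|\le1.
$$

Hence $q^\top z=\ell_z(x(q))$ for a linear form $\ell_z$. By Cauchy–Schwarz, $\|\ell_z\|\le A|z|$ with $A=36C_0$.

Take $\theta_j=\arccos x_j(q)$ and $\gamma_j=0$. For $\beta\le\beta_0:=(\log2)/A$,

$$
\|\exp(\beta\ell_k)-1\|\le e^{A\beta}-1\le1.
$$

Lemmas A.1 and 4.2 give $m_+^*\le6d$. For general $\beta$, the kernel is a product of $\lceil\beta/\beta_0\rceil$ such kernels, so $m_+^*\le(6d)^{\lceil\beta/\beta_0\rceil}$.

**Step 6: SIA-pos for $\beta\ge d$.** Put $z=\sqrt\beta\,(q+k)$. Poisson summation gives

$$
S:=\sum_{w\in\mathbb Z^d}e^{w^\top z-|w|^2/2}=(2\pi)^{d/2}e^{|z|^2/2}\prod_{j=1}^d\vartheta(z_j),
$$

where $\vartheta(y)=1+2\sum_{n\ge1}e^{-2\pi^2n^2}\cos(2\pi ny)$. Thus $\mathrm K$ equals $S\prod_j\vartheta(z_j)^{-1}$ times a positive factor of the form $a(q)b(k)$. We represent $1/\vartheta(z_j)$ and $S$ in turn.

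We have $\vartheta(y)=1+g(\cos2\pi y)$, where $g=2\sum_{n\ge1}e^{-2\pi^2n^2}\mathsf T_n$ and the $\mathsf T_n$ are Chebyshev polynomials. The recurrence $\mathsf T_{n+1}=2x\mathsf T_n-\mathsf T_{n-1}$ gives $\|\mathsf T_n\|\le73^n$, so $\|g\|<1/2$. Consequently $\|(1+g)^{-1}-1\|\le1$. Lemma A.1, with $D=1$, $\theta=2\pi\sqrt\beta\,q_j$ and $\gamma=-2\pi\sqrt\beta\,k_j$, represents $1/\vartheta(z_j)$ with three features. Here $q_j,k_j$ denote coordinates.

For $S$, set $N=4(A+1)\sqrt\beta$. The terms with $w=0$ or $|w|>N$ sum to $f_k(x(q))$, where

$$
f_k=1+\sum_{|w|>N}e^{\sqrt\beta\,w^\top k-|w|^2/2}\exp(\sqrt\beta\,\ell_w).
$$

Since $N^2\ge16d$ and $\sum_{n\in\mathbb Z}e^{-n^2/8}\le1+\sqrt{8\pi}<e^2$,

$$
\|f_k-1\|\le\sum_{|w|>N}e^{(A+1)\sqrt\beta|w|-|w|^2/2}
\le\sum_{|w|>N}e^{-|w|^2/4}
\le e^{-N^2/8}e^{2d}\le1.
$$

By Lemma A.1, these terms together need only $6d$ features. Each remaining term of $S$ has the form $a(q)b(k)$ and needs one feature. There are at most

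$$
\operatorname{vol}(B)\,(N+\sqrt d/2)^d\le(2\pi e/d)^{d/2}(2N)^d=(C_1\beta/d)^{d/2}
$$

such terms, for an absolute constant $C_1$. The rules of Step 4 now give

$$
m_+^*\le3^d\big(6d+(C_1\beta/d)^{d/2}\big)\le(C\beta/d)^{d/2}.
$$

**Step 7: conclusion.** Parts 1–3 are proved. The lower bound in (8) follows from Step 1, (10) and (11). The upper bound follows from part 3 when $\beta\ge d$. When $\beta\le d$, it follows from part 2 and the inequality $\beta\le d\log_2(1+\beta/d)$.

Finally, by (10) and (11), a sampler of bias at most $1/4$ has $4m\ge(1+\beta/d)^{d/4}$. Together with (8) and $d\ge2$, this gives $m^*\le(dm)^C$. ∎

### A.2 Truncating the Noise

Suppose that only the points with $\tau\le N$ are kept in (3), and that an arbitrary patch is returned if all scores then vanish. Let $X=\sum_iX_i$ be the full total score and $Y$ its discarded part. Given the noise, truncation changes the sampling law by at most $Y/X$ in total variation.

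The Mecke equation [20] gives $\mathbb E[Ye^{-sX}]\le\mathbb EY\cdot\mathbb Ee^{-sX}$. By (9), the resulting bias is at most

$$
\mathbb E\frac YX=\int_0^\infty\mathbb E[Ye^{-sX}]\,ds\le\frac{2\,\mathbb EY}{W^2}
=\frac2{\pi NW^2}\sum_{i=1}^L\int\phi(q)^\top u\;\mu_{k_i}(du).
$$

For SIA-poly this is at most $C_\beta/(NL)$, where $C_\beta$ depends only on $\beta$, and each key uses $4N$ terms on average. Increasing $N$ changes neither the size of the tree nor the cost of a query.
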